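# A Local Newton's Method and the Probe Complexity of Diagonally Dominant Network Cost Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In network cost minimization, convex costs are attached to the nodes and links of a graph. We ask how many nodes must be probed to compute the optimal decision vector of one given node to accuracy $\varepsilon$. Suppose that the degree is bounded, the costs have condition number $\kappa$, and the Hessian is block diagonally dominant. Simulating an iterative method around the node takes $\varepsilon^{-O(\kappa)}$ probes. For large $\kappa$ and degree bound at least seven, we prove that this exponent is optimal up to a constant factor, even for randomized algorithms. If the Hessians are also Lipschitz continuous, the exponent drops to two. We develop a local Newton's method that returns an exactly unbiased estimate of the optimal vector, with variance and expected number of probes bounded independently of the network size and the dimension. The bound on the probes is exponential in $\kappa$, which we show to be necessary when the Lipschitz constant is large. For quadratic proximity costs on the links, the method needs no degree bound and its cost is linear in the coupling strength. Neither randomization nor dominance can be dropped.**

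***Index Terms*—Local computation, lower bounds, network cost minimization, Newton's method, unbiased estimation.**

## I. Introduction

Many estimation and control tasks in networks amount to minimizing a sum of node costs and link costs. Cao and Liu [1] study this problem in general form. It includes multitask learning [2] and the penalty form of consensus optimization [3]. The distributed Newton's methods of [1], [3] approximate the Newton step by a truncated Neumann series, and their analyses assume Lipschitz continuous Hessians. Their asymptotic guarantee is nevertheless linear convergence, which gradient descent achieves without that assumption. It is therefore natural to ask what second-order smoothness is worth in a network.

We answer this question for local computation [4]. One node of a very large network wants its own optimal vector, and we count the nodes that must be probed. Since the influence of distant costs decays exponentially, it suffices to inspect a neighborhood of the node. This principle is developed in [5], [6], and it underlies the analysis of message passing under diagonal dominance in [7]. However, neighborhoods can grow exponentially with their radius. The resulting cost is a power of $1/\varepsilon$ whose exponent grows with the condition number.

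For quadratic costs, the Neumann series can be sampled by a random walk instead of being truncated [8]. Andoni, Krauthgamer, and Pogrow [9] obtain sublinear solvers for diagonally dominant linear systems in this way, and prove lower bounds for general positive definite systems. For nonquadratic costs, the transition probabilities of the walk depend on the unknown solution, which leads to expectations nested to infinite depth.

Nested expectations have been studied in other fields. Multilevel Picard iterations solve Bellman equations at polynomial cost, with an exponent that depends on the contraction factor [10]. The closest precursor of our algorithm is that of Grill *et al.* [11], who linearize smooth Bellman equations at coarse estimates and use $\tilde O(\varepsilon^{-4})$ samples. Randomized telescoping sums remove bias [12], and give cost $O(\varepsilon^{-2})$ for smooth nested expectations of fixed depth [13]. Branching processes give unbiased estimates for sufficiently small polynomial nonlinearities [14]. We use ideas from all of these works. The new step is a recursion of unbounded depth in which both the variance and the expected cost stay finite, with no smallness condition.

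Our contributions are as follows.

1) For diagonally dominant networks of bounded degree with Lipschitz Hessians, we give an unbiased local estimator of the minimizer. It yields accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ probes (Theorem 1). For quadratic proximity costs, the degree may be arbitrary (Theorem 2).
2) We prove a lower bound for all randomized algorithms (Theorem 3). When the condition number and the Lipschitz constant are large, it determines the logarithm of the probe complexity up to a constant factor (Corollary 1). In particular, the exponent of $1/\varepsilon$ is $\Theta(\kappa)$ without Lipschitz Hessians and lies in $[2-18/\kappa,\,2]$ with them.
3) We show that the exponent grows with $\kappa$, even for quadratic costs, if the algorithm is deterministic or if dominance is dropped (Theorem 4).

Section II presents the problem and the algorithm. Sections III and IV give the upper and lower bounds, Section V discusses implementation costs, and Section VI concludes. The proofs are in the appendices.

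*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. For a tuple $y=(y_1,\dots,y_d)$ of vectors, $\|y\|_\infty=\max_k\|y_k\|$. For a block row $J=(J_1,\dots,J_d)$, we write $|J|=\sum_k\|J_k\|$, so that $\|Jy\|\le|J|\,\|y\|_\infty$. The Jacobian of a map $\psi$ is $D\psi$, and its linearization at $y$ is $\psi_y(z)=\psi(y)+D\psi(y)(z-y)$.

## II. Problem Formulation and Algorithm Development

### A. Problem Formulation

Consider a simple graph with $n$ nodes and maximum degree at most $C$. Node $i$ has neighbor set $\Omega_i$ and decision vector $x_i\in\mathbb R^p$. As in [1], the problem is

$$\text{Minimize}\quad F(x)=\sum_{i=1}^n f_i(x_i)+\sum_{i=1}^n\sum_{j\in\Omega_i}g_{ij}(x_i,x_j).\tag{1}$$

All costs are twice continuously differentiable. Let $x^*$ be the minimizer, and let $H_{ij}(x)$ be the blocks of $\nabla^2F(x)$.

*Assumption 1:* There are $0<m\le M$ and $R>0$ such that $mI\preceq\nabla^2f_i\preceq MI$, $0\preceq\nabla^2g_{ij}\preceq MI$, and $\|[\nabla F(0)]_i\|\le mR$ for all $i$ and $j\in\Omega_i$.

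*Assumption 2:* Every $\nabla^2f_i$ and $\nabla^2g_{ij}$ is $L$-Lipschitz.

*Assumption 3:* For all $i$ and $x$, we have $\lambda_{\min}(H_{ii}(x))\ge m+\sum_{j\in\Omega_i}\|H_{ij}(x)\|$.

The first two assumptions correspond to those of [1], except that link costs need not be strongly convex and $R$ fixes a scale. Assumption 3 is block diagonal dominance. It follows from Assumption 1 in two common cases:

1) The link costs are $\beta_{ij}\|x_i-x_j\|^2$, as in [2], [3] and the main experiment of [1].
2) We have $p=1$, and each link cost is a convex function of $x_i-x_j$.

Define

$$\kappa=M/m,\qquad \Lambda=LR/m.$$

Thus $\Lambda$ compares the scale $R$ with $m/L$, the radius of quadratic convergence of Newton's method. We write $\Lambda=\infty$ when Assumption 2 is dropped.

A *probe* of node $j$ reveals $f_j$, $\Omega_j$, and the costs of the links at $j$. An algorithm is given a node $i$ and the constants $C,m,M,L,R$. It has *accuracy $\varepsilon$* if its output satisfies

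$$\mathbb E\|\hat x_i-x_i^*\|^2\le\varepsilon^2R^2.\tag{2}$$

For $0<\varepsilon\le1$, let $Q(\varepsilon)$ be the least expected number of probes that achieves (2) in the worst case over $n$, $p$, $i$, and all instances satisfying the assumptions.

### B. Algorithm Development

We write the optimality condition as a *sampled equation*

$$x_s=\mathbb E\,\psi(x_{s_1},\dots,x_{s_d}),\tag{3}$$

where $s$ ranges over a countable set. A *sample at $s$* is a random tuple $(\psi;s_1,\dots,s_d)$ whose distribution depends on $s$. For some $\gamma\in(0,1]$ and $\ell\ge0$, every sampled map is continuously differentiable and satisfies

$$|D\psi(y)|\le1-\gamma,\qquad\|\psi(0)\|\le\gamma R,\tag{4}$$

$$|D\psi(y)-D\psi(y')|\le\ell\|y-y'\|_\infty.\tag{5}$$

By (4), the right side of (3) is a contraction in the supremum norm, and $\|\psi(y)\|\le R$ whenever $\|y\|_\infty\le R$. Hence (3) has a unique bounded solution $x^*$, and $\|x_s^*\|\le R$ for all $s$. We use two representations of (1).

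*Representation A:* The sample at node $i$ is deterministic. Its arguments are $i$ and the neighbors of $i$, padded to length $C+1$. Its map is $x_i-\alpha[\nabla F(x)]_i$, with $\alpha=1/((1+2C)M)$.

*Representation B:* Suppose that $g_{ij}=\beta_{ij}\|x_i-x_j\|^2$ with $\beta_{ij}\ge0$. Put $w_{ij}=2(\beta_{ij}+\beta_{ji})$ and $w_i=\sum_jw_{ij}$. Start a walk at $i$. At a node $j$, it stops with probability $M/(M+w_j)$ and moves to $k$ with probability $w_{jk}/(M+w_j)$. If it stops at $j$, the sample has the single argument $j$ and the map $\psi(y)=y-\nabla f_j(y)/M$.

The parameters of the algorithm are

$$\sigma^2=\frac{100dR^2}{\gamma},\quad \delta=\min\Big\{R,\frac{\gamma}{500\,\ell d^{3/2}}\Big\},\quad N=\Big\lceil\frac{\sigma^2}{\delta^2}\Big\rceil,\quad \rho_r=\frac{\gamma\,8^{-r}}{10dN}.\tag{6}$$

None of them depends on $\varepsilon$. Let Rough$(s)$ be a procedure that estimates $x_s^*$ with mean squared error at most $\delta^2$. Lemma 2 provides one. Given a sample $(\psi;s_1,\dots,s_d)$, define the following subroutines. Every invocation uses fresh randomness.

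- Tuple$(0)$ has $k$th entry Rough$(s_k)$.
- For $r\ge1$, the $k$th entry of Tuple$(r)$ is the average of $4^rN$ calls to Solve$(s_k)$.
- Point$(r)$ draws three copies of Tuple$(r)$ and returns a member of a closest pair in $\|\cdot\|_\infty$.

**Algorithm 1: Local Newton's Method, Procedure Solve$(s)$.**

1. Draw a sample $(\psi;s_1,\dots,s_d)$ at $s$.
2. Set $a=\text{Point}(0)$, $(J_1,\dots,J_d)=D\psi(a)$, and $X=\psi(a)$.
3. Select at most one $k\in\{1,\dots,d\}$, each with probability $\|J_k\|$. If $k$ is selected, add $J_k(\text{Solve}(s_k)-a_k)/\|J_k\|$ to $X$.
4. Independently select at most one $r\ge1$, each with probability $\rho_r$. If none is selected, set $Y=0$. Otherwise draw $y=\text{Point}(r)$, $y'=\text{Point}(r-1)$, and $z=\text{Tuple}(r)$, and set $Y=(\psi_y(z)-\psi_{y'}(z))/\rho_r$.
5. Return $X+Y$.

Steps 2 and 3 linearize the equation at a warm start and sample the Neumann series of the Newton system. Step 4 corrects the linearization error. That error is quadratic, so the correction can be made rarely enough for the recursion to die out while its variance stays bounded.

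## III. Convergence Analysis

### A. The Warm-Start Phase

We first record the parameters of the two representations.

*Lemma 1:* In both representations, the minimizer of (1) solves (3). Under Assumptions 1 and 3, Representation A satisfies (4) with $d=C+1$ and $\gamma=\alpha m$. Under Assumption 2, it satisfies (5) with $\ell=7\alpha CL$. If the node costs satisfy Assumptions 1 and 2, Representation B satisfies (4) and (5) with $d=1$, $\gamma=1/\kappa$, and $\ell=L/M$.

The warm start is a Picard iteration, in the multilevel form of [10] when the samples are random.

*Lemma 2:* Assume only (4), and let $0<\delta\le R$. Rough can be implemented with at most $Q_0$ samples, where

$$Q_0=4dV\,(R/\delta)^{2\ln(4dV)/\gamma},\qquad V=\lceil64d/\gamma^2\rceil.$$

If the samples are deterministic and $d\ge2$, there is a deterministic implementation with $Q_0=d\,(R/\delta)^{(\ln d)/\gamma}$.

### B. The Newton Phase

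The variance of a quadratic error involves fourth moments, whereas the recursion supplies only second moments. The following form of the median device of [15] converts one into the other.

*Lemma 3:* Let $Y_1,Y_2,Y_3$ be independent random points of a finite-dimensional normed space, with $\mathbb E\|Y_k-y\|^2\le v^2$. If $Y$ is a member of a closest pair, then $\mathbb E\|Y-y\|^4\le(4v)^4$.

*Lemma 4:* Under (4) and (5), Solve$(s)$ terminates almost surely and uses at most $2(1+6dQ_0)/\gamma$ samples in expectation. Its output $Z$ satisfies

$$\mathbb EZ=x_s^*,\qquad\mathbb E\|Z-x_s^*\|^2\le\sigma^2.\tag{7}$$

We can now state the main upper bound.

**Theorem 1:** There is a constant $c$, depending only on $C$, with the following property. Under Assumptions 1–3, Algorithm 1 with Representation A returns, at every node $i$, a vector $Z$ such that

$$\mathbb EZ=x_i^*,\qquad\mathbb E\|Z-x_i^*\|^2\le c\kappa R^2.$$

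It uses at most $c\kappa(1+c\Lambda)^{c\kappa}$ probes in expectation. Moreover,

$$Q(\varepsilon)\le c\min\big\{\kappa^2(1+c\Lambda)^{c\kappa}\,\varepsilon^{-2},\ \varepsilon^{-c\kappa}\big\}.\tag{8}$$

The second bound in (8) does not need Assumption 2.

In Theorem 1, strong links increase $\kappa$. For quadratic proximity costs, they cost only a linear factor.

**Theorem 2:** Let $g_{ij}=\beta_{ij}\|x_i-x_j\|^2$ with $\beta_{ij}\ge0$ and $w_i\le W$, on a graph of arbitrary degree. Suppose that the node costs satisfy Assumptions 1 and 2, with $m,M,L$ referring to the node costs only. Then Algorithm 1 with Representation B returns an unbiased estimate of $x_i^*$ with mean squared error at most $100\kappa R^2$. For an absolute constant $c$, averaging independent runs gives accuracy $\varepsilon$ with at most

$$c\,(1+W/M)\,\kappa^4(1+c\Lambda)^{c\kappa\ln(2\kappa)}\,\varepsilon^{-2}$$

probes in expectation. A probe of $j$ needs to reveal only $f_j$, $w_j$, and one neighbor $k$ drawn with probability $w_{jk}/w_j$.

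*Remark 1:* Lemma 4 also applies to entropy-regularized Markov decision processes with countably many states, $d$ actions, bounded rewards, discount $\eta<1$, and temperature $\tau>0$. The action values solve (3) with $\psi(y)=\text{reward}+\eta\tau\ln\sum_ke^{y_k/\tau}$, $\gamma=1-\eta$, and $\ell=2/\tau$. For fixed parameters, $O(\varepsilon^{-2})$ simulator calls in expectation give mean squared error $\varepsilon^2$. This compares with $\tilde O(\varepsilon^{-4})$ calls in [11].

## IV. Lower Bounds

The bounds in this section hold even if the algorithm knows the graph and may probe any node.

**Theorem 3:** Let $C\ge7$, $\kappa\ge52$, $\kappa^2\le\Lambda\le\infty$, and $\varepsilon\le1/23$. Then

$$Q(\varepsilon)\ge\frac1{5000}\,\min\Big\{\frac{\Lambda}{\kappa^2},\frac1{23\varepsilon}\Big\}^{\kappa/26}\,\varepsilon^{-2+18/\kappa}.\tag{9}$$

This holds already on trees with $p=1$ and link costs that depend only on $x_i-x_j$.

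If $\Lambda\ge\kappa^3$ and $\varepsilon\le10^{-3}$, the minimum in (9) is at least $\min\{\Lambda,1/\varepsilon\}^{1/3}$. Combining (8) and (9) gives the following.

**Corollary 1:** Fix $C\ge7$. For $\kappa\ge52$, $\kappa^3\le\Lambda\le\infty$, and $\varepsilon\le10^{-3}$,

$$\ln Q(\varepsilon)=\Theta\big(\kappa\ln\min\{\Lambda,1/\varepsilon\}+\ln(1/\varepsilon)\big).$$

In this range, the two phases of Newton's method appear in the complexity of the problem itself. Until the error $\varepsilon R$ reaches $m/L$, the optimal cost is $\varepsilon^{-\Theta(\kappa)}$. Beyond that point, the further cost is at most that of Monte Carlo averaging.

The next theorem concerns the other two ingredients of Theorem 1.

**Theorem 4:** Fix $C\ge4$, and let $\kappa\ge52$ and $\varepsilon\le\kappa^{-2}$.

(a) Under Assumptions 1–3, deterministic algorithms need $\varepsilon^{-\Omega(\kappa)}$ probes, even for quadratic costs with $p=1$.

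(b) Drop Assumption 3, and require (2) only on average over the nodes $i$. The optimal expected number of probes per queried node is then $\varepsilon^{-\Theta(\sqrt\kappa)}$. The lower bound holds for randomized algorithms and quadratic costs with $p=2$.

Part (b) is in the spirit of the lower bound for positive definite systems in [9].

## V. Communication and Computational Complexity

### A. Communication Complexity

Algorithm 1 can be run by the network itself. In Representation A, a recursive call is either internal to a node or a request to a neighbor, answered by one $p$-dimensional vector. In Representation B, the request and the answer travel along the walk. Our upper bounds count repeated probes, so they also bound the expected number of messages, up to a factor depending only on $d$.

In comparison, each iteration of the method in [1] makes all $n$ nodes transmit. A global method remains preferable when all the vectors are wanted to high accuracy.

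### B. Computational Complexity

Each sample needs a constant number of evaluations of $\psi$ and $D\psi$, which involve only local gradients and Hessians. The remaining operations are matrix norms, matrix–vector products, and vector additions and distances. No linear system is solved. The constants in (6) have not been optimized, and we make no claim about practical running times.

## VI. Conclusion

For diagonally dominant networks of bounded degree, Lipschitz continuity of the Hessians lowers the worst-case cost of computing one optimal vector from $\varepsilon^{-\Theta(\kappa)}$ to $O(\varepsilon^{-2})$ probes. It also permits exactly unbiased estimation at an expected cost independent of the network size. The exponential dependence on $\kappa$ is necessary for general link costs in the range of Corollary 1. We do not know whether it is necessary for the quadratic link costs of Theorem 2.

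## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1:* In Representation A, equation (3) says that $\nabla F(x)=0$. Since $0\preceq H_{ii}\preceq\alpha^{-1}I$, Assumption 3 gives

$$|D\psi|=1-\alpha\lambda_{\min}(H_{ii})+\alpha\sum_{j\in\Omega_i}\|H_{ij}\|\le1-\alpha m.$$

Also $\|\psi(0)\|\le\alpha mR$. The $i$th block row of the Hessian involves one node Hessian and at most $4C$ blocks of link Hessians. Each of the latter is $\sqrt2L$-Lipschitz in $\|\cdot\|_\infty$. Since $1+4\sqrt2C\le7C$, condition (5) follows.

In Representation B, the optimality condition is $\nabla f_i(x_i)+\sum_jw_{ij}(x_i-x_j)=0$, or equivalently

$$x_i=\frac{M}{M+w_i}\Big(x_i-\frac{\nabla f_i(x_i)}M\Big)+\sum_j\frac{w_{ij}}{M+w_i}\,x_j.$$

The walk stops almost surely, so repeated substitution in the last sum gives (3). Conditions (4) and (5) follow from $D\psi=I-\nabla^2f_j/M$ and $\nabla f_j(0)=[\nabla F(0)]_j$. ∎

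*Proof of Lemma 2:* In the deterministic case, $t$ iterations of (3) from zero have error at most $(1-\gamma)^tR$ and need at most $d^t$ samples. Take $t=\lceil\ln(R/\delta)/\gamma\rceil$.

In general, put $U_0=0$. For $t\ge1$, let $U_t(s)$ be the sum over $j=0,\dots,t-1$ of the average of $V^{t-j}$ independent copies of $\Delta_j$, where

$$\Delta_0=\psi(0),\qquad\Delta_j=\psi\big((U_j(s_k))_k\big)-\psi\big((U_{j-1}(s_k))_k\big).$$

Each copy uses one fresh sample at $s$ and fresh recursive evaluations. Let $b_t$ and $v_t$ be the suprema over $s$ of the norm of the bias and of the standard deviation of $U_t(s)$. A $d$-tuple of such estimates has root mean squared error at most $e_t=b_t+\sqrt d\,v_t$ in $\|\cdot\|_\infty$.

We show by induction that $e_t\le R\theta^t$, where $\theta=1-\gamma/2\ge1/2$. This holds for $t=0$. The expectations of the $\Delta_j$ telescope, so $b_t\le(1-\gamma)e_{t-1}$. For $j<t$,

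$$(\mathbb E\|\Delta_j\|^2)^{1/2}\le3R\theta^j\le3R\theta^{t-1}2^{t-j-1}.$$

Therefore

$$v_t\le3R\theta^{t-1}\sum_{q\ge1}2^{q-1}V^{-q/2}=\frac{3R\theta^{t-1}}{\sqrt V-2}\le\frac{\gamma R\theta^{t-1}}{2\sqrt d}.$$

Hence $e_t\le R\theta^t$.

Again by induction, $U_t$ uses at most $\sum_{j<t}V^{t-j}\,3d(4dV)^j\le(4dV)^t$ samples. Take $t=\lceil2\ln(R/\delta)/\gamma\rceil$. ∎

*Proof of Lemma 3:* Sort the three errors as $e_1\le e_2\le e_3$. The two best points are within $2e_2$ of each other, so the members of a closest pair are too. Every pair contains one of the two best points. Thus $\|Y-y\|\le3e_2$. Finally,

$$e_2^4\le e_2^2e_3^2\le\sum_{j<k}\|Y_j-y\|^2\|Y_k-y\|^2.$$

By independence, $\mathbb E\|Y-y\|^4\le243v^4\le(4v)^4$. ∎

## Appendix B: Proofs of Lemma 4 and Theorems 1 and 2

*Proof of Lemma 4:*

*Step 1: Termination and cost.* The number and the arguments of the calls made by Solve are determined by its own random choices, including those inside Rough. They do not depend on the values that the calls return. Step 3 of Algorithm 1 makes a call with probability at most $1-\gamma$. At level $r$, Step 4 makes at most $5d4^rN$ calls. The expected number of direct recursive calls is thus at most

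$$1-\gamma+\sum_{r\ge1}\rho_r\,5d4^rN=1-\gamma/2.$$

Hence the recursion tree has expected size at most $2/\gamma$ and is finite almost surely. Each call itself uses at most $1+6dQ_0$ samples.

*Step 2: One level of recursion.* Suppose that all recursive calls return independent estimates satisfying (7). We show that the output then satisfies (7).

Condition on the sample at $s$. Put $\bar x=(x^*_{s_1},\dots,x^*_{s_d})$ and $\delta_r=\sqrt d\,\delta\,2^{-r}$. By (6) and Lemma 3, for every $r\ge0$,

$$\mathbb E\|\text{Tuple}(r)-\bar x\|_\infty^2\le\delta_r^2,\qquad\mathbb E\|\text{Point}(r)-\bar x\|_\infty^4\le(4\delta_r)^4.\tag{10}$$

For any $y$ and $z$,

$$\psi_y(z)-\psi_{\bar x}(z)=\psi_y(\bar x)-\psi(\bar x)+\big(D\psi(y)-D\psi(\bar x)\big)(z-\bar x).$$

Condition (5) therefore gives

$$\|\psi_y(z)-\psi_{\bar x}(z)\|\le\tfrac\ell2\|y-\bar x\|_\infty^2+\ell\|y-\bar x\|_\infty\|z-\bar x\|_\infty.\tag{11}$$

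Apply (11) to $y$ and $y'$ in Step 4 of Algorithm 1. Since $z$ is independent of both, (10) yields

$$\big(\mathbb E\|\psi_y(z)-\psi_{y'}(z)\|^2\big)^{1/2}\le(8+4)\ell\delta_r^2+(32+8)\ell\delta_r^2=52\ell\delta_r^2.$$

Using $N\le2\sigma^2/\delta^2$ and the choice of $\delta$, we obtain

$$\mathbb E\|Y\|^2\le\sum_{r\ge1}\frac{(52\ell\delta_r^2)^2}{\rho_r}=\frac{27040\,\ell^2d^3\delta^4N}{\gamma}\le\frac{\gamma\sigma^2}4.\tag{12}$$

Let $B_r=\mathbb E\,\psi_{\text{Point}(r)}(\bar x)$. By (10) and (11), $B_r\to\psi(\bar x)$. Linearizations are affine and the recursive calls are unbiased, so

$$\mathbb EX=B_0,\qquad\mathbb EY=\sum_{r\ge1}(B_r-B_{r-1})=\psi(\bar x)-B_0.$$

Thus $X+Y$ has conditional mean $\psi(\bar x)$.

Next, if $k$ is selected, put $P=J_k/\|J_k\|$ and let $Z'$ be the value returned by Solve$(s_k)$. Then

$$X-\psi(\bar x)=\big[\psi(a)-\psi(\bar x)+P(\bar x_k-a_k)\big]+P(Z'-\bar x_k),$$

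where the terms containing $P$ are absent if no $k$ is selected. The bracket has norm at most $2\|a-\bar x\|_\infty$. The last term has mean zero given $a$ and $k$, and it is present with probability at most $1-\gamma$. Hence

$$\mathbb E\|X-\psi(\bar x)\|^2\le64d\delta^2+(1-\gamma)\sigma^2.\tag{13}$$

Given the sample, $X$ and $Y$ are independent. The conditional variance of $X+Y$ is therefore at most the sum of (12) and (13).

Now remove the conditioning. By (3), the mean is $x_s^*$. Since $\|\psi(\bar x)\|\le R$ and $\delta\le R$, the total variance is at most

$$65dR^2+(1-\tfrac34\gamma)\sigma^2\le\sigma^2.$$

*Step 3: Unbounded depth.* For the analysis only, let $Z^{(h)}$ be the output when every call at depth $h$ returns the exact solution. By Step 2 and induction, each $Z^{(h)}$ satisfies (7). Use the same random choices for all $h$. By Step 1, almost surely $Z^{(h)}=Z$ for all large $h$. Fatou's lemma gives the second claim in (7). The $Z^{(h)}$ have bounded second moments, so they are uniformly integrable, and $\mathbb EZ=x_s^*$. ∎

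*Proof of Theorems 1 and 2:* In Representation A, Lemma 1 gives $1/\gamma=(1+2C)\kappa$ and $R/\delta\le1+3500\,Cd^{3/2}\Lambda$. Insert the deterministic bound of Lemma 2 into Lemma 4. Averaging $\lceil\sigma^2/(\varepsilon R)^2\rceil$ runs gives the first bound in (8). Lemma 2 with $\delta=\varepsilon R$ gives the second.

In Representation B, we have $1/\gamma=\kappa$, $R/\delta\le1+500\Lambda$, and $V\le65\kappa^2$. Given the past, each sample takes at most $1+W/M$ probes in expectation. Apply the general bound of Lemma 2 and Lemma 4, and average $\lceil100\kappa/\varepsilon^2\rceil$ runs. ∎

## Appendix C: Proof of Theorem 3

Multiplying all costs by a constant preserves $\kappa$, $\Lambda$, and $x^*$. We may thus take $M=3$ and $m=\mu=3/\kappa$. Below we specify the total cost of each link, which is split equally between $g_{ij}$ and $g_{ji}$.

Let $u\ge1$ be the minimum in (9), and put

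$$\beta=2-18/\kappa,\qquad k=\lfloor(\kappa/9)\ln u\rfloor,\qquad h=\big\lfloor\beta\log_2\big(1/(23\varepsilon u)\big)\big\rfloor.$$

*Step 1: The instance.* Let $\Phi_\tau$ be the even function with $\Phi_\tau(0)=0$ and $\Phi_\tau''(z)=\max\{0,1-|z|/(2\tau)\}$. Then $|\Phi_\tau'|\le\tau$, with equality for $|z|\ge2\tau$. Define

$$a_t=(1-2\mu)^tR/2,\qquad\tau_t=\mu a_t,\qquad\tau=\mu a_{k+1}/2.$$

Note that $a_{t+1}=a_t-2\tau_t$. Since $1-2\mu\ge\max\{1/2,e^{-3\mu}\}$ and $e^{3\mu k}\le u$, we have $a_{k+1}\ge R/(4u)$.

Every node has the cost $\mu x^2/2$. A *gate* is a rooted tree that carries a sign, defined recursively.

- A gate of height $0$ with sign $\xi\in\{\pm1\}$ is one node with the additional cost $2\Phi_{\tau_0}(x-\xi a_0)$.
- For a gate of height $t\ge1$, take three gates of height $t-1$ and make two identical copies of each. Join the six roots to a new root by links of cost $\Phi_{\tau_t}(x_i-x_j)$. The sign of the new gate is the majority of the three signs.

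A gate of height $k$ thus depends on $3^k$ bits, and its sign is their recursive majority.

Take a complete binary tree of depth $h$ with link costs $(x_i-x_j)^2/2$. To its $j$th leaf attach a gate of height $k$, with sign $\chi_j$, by a link of cost $\Phi_\tau$. All $2^h3^k$ bits are independent and uniform. The queried node is the root $o$ of the binary tree.

The degree is at most seven, and a probe reveals at most one bit. Assumption 1 holds because $0\le\Phi''\le1$ and $2\tau_0=\mu R$. Assumption 3 holds because all link costs depend on differences. Every Hessian is Lipschitz with constant at most

$$1/\tau\le8u/(\mu R)\le\mu\Lambda/R=L.$$

*Step 2: The minimizer evaluates the gates.* We claim that the root $v$ of a gate of height $t$ and sign $\chi$ satisfies $\chi x_v^*\ge a_{t+1}$. We use induction on $t$. Suppose that $\chi x_v^*<a_t-2\tau_t$, and consider the terms of $\chi\,\partial_vF(x^*)$.

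If $t=0$, the additional cost contributes $-2\tau_0$. If $t\ge1$, at least four children have sign $\chi$. By induction, each of them contributes $-\tau_t$, so the six children together contribute at most $-2\tau_t$. In both cases, the parent link contributes at most $\tau_t$, and the quadratic cost contributes less than $\mu a_t=\tau_t$. The sum is negative, which contradicts optimality.

*Step 3: The binary tree averages the signs.* At a node that maximizes $|x_v^*|$ over the binary tree, optimality gives $\mu|x_v^*|\le\tau$. Thus $|x_v^*|\le a_{k+1}/2$ throughout that tree. By Step 2, the difference across the $j$th attaching link has sign $\chi_j$ and magnitude at least $a_{k+1}/2\ge2\tau$. This link therefore contributes exactly $-\tau\chi_j$ to the derivative at the $j$th leaf.

The optimality conditions on the binary tree are now linear. By symmetry,

$$x_o^*=y_0\,2^{-h}\sum_j\chi_j,$$

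where $y_t$ denotes the value at depth $t$ when all $\chi_j=1$. Summing the optimality conditions over the depths below $t$, and then over all depths, gives

$$2^t(y_t-y_{t-1})=\mu\sum_{r<t}2^ry_r,\qquad\mu\sum_{r\le h}2^ry_r=2^h\tau.$$

Hence the $y_t$ are positive and increasing, $y_t\le(1+\mu)y_{t-1}$, and $y_h\ge\tau/(2\mu)$. It follows that

$$y_0\ge e^{-\mu h}\frac{\tau}{2\mu}\ge\frac{e^{-\mu h}R}{16u}.\tag{14}$$

*Step 4: Few probes leave the signs uncertain.* We use the hybrid argument of O'Donnell, Saks, Schramm, and Servedio [16]. Fix the random choices of the algorithm. On the bit vector $\xi$, it reads distinct bits $b_1,\dots,b_T$. Let $\mathcal F$ record these bits and their values. Let $q_j$ be the expected number of bits read in gate $j$, and put $E_j=\mathbb E[\chi_j\mid\mathcal F]$.

Let $\xi'$ be an independent copy of $\xi$. Let $\xi^{(t)}$ agree with $\xi$ on $b_{t+1},\dots,b_T$ and with $\xi'$ elsewhere. Given $\mathcal F$, the mean of $\chi_j(\xi^{(0)})$ is $E_j$, and the mean of $\chi_j(\xi^{(T)})=\chi_j(\xi')$ is zero. Since $|E_j|\le1$,

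$$\mathbb EE_j^2\le\mathbb E\sum_{t=1}^T\big|\chi_j(\xi^{(t-1)})-\chi_j(\xi^{(t)})\big|.$$

Condition on the first $t-1$ answers. They determine whether $t\le T$, and if so they determine $b_t$. The vector $\xi^{(t-1)}$ is then uniform, and $\xi^{(t)}$ results from resampling its bit $b_t$. Flipping one input changes a recursive majority of depth $k$ with probability $2^{-k}$. The $t$th term thus has conditional mean $2^{-k}$ if $b_t$ belongs to gate $j$, and it is zero otherwise. Therefore $\mathbb EE_j^2\le2^{-k}q_j$.

The signs $\chi_j$ are independent given $\mathcal F$. After averaging over the random choices, an algorithm with at most $q$ expected probes has mean squared error at least

$$y_0^2\,4^{-h}\,(2^h-2^{-k}q).$$

Suppose that $q\le2^{k+h-1}$. Since $\beta(1/2+\mu/\ln2)\le1$, we have $2^{h/2}e^{\mu h}\le1/(23\varepsilon u)$. By (14), the root mean squared error is at least $23\varepsilon R/(16\sqrt2)>\varepsilon R$. Consequently,

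$$Q(\varepsilon)\ge2^{k+h-1}\ge\tfrac18\,u^{\kappa/13}(23\varepsilon u)^{-\beta}\ge\tfrac1{5000}\,u^{\kappa/26}\,\varepsilon^{-\beta}.$$

The last inequality uses $\beta\le2$ and $\kappa\ge52$. ∎

## Appendix D: Proof of Theorem 4

Take $M=1$ and $m=\mu=1/\kappa$, and split link costs as in Appendix C.

(a) Use only the binary tree of Appendix C, now with depth $h=\lfloor\kappa\ln(1/(5\varepsilon))\rfloor$. Add the cost $-\mu R\xi_jx$ at its $j$th leaf, where $\xi_j=\pm1$. Step 3 of Appendix C, with $\tau=\mu R$, shows that $x_o^*$ is $y_0$ times the mean of the $\xi_j$, where $y_0\ge e^{-\mu h}R/2$.

If a deterministic algorithm reads at most half of the leaves, two completions of its answers give values of $x_o^*$ that differ by at least $y_0>2\varepsilon R$. It must therefore make more than $2^{h-1}=\varepsilon^{-\Omega(\kappa)}$ probes.

(b) For the upper bound, note that $\|x^*\|\le\|\nabla F(0)\|/m\le R\sqrt n$. The accelerated gradient method [17], started at zero, reaches error $\varepsilon\|x^*\|$ in $t=O(\sqrt\kappa\ln(1/\varepsilon))$ iterations. Its iterate at one node can be computed with at most $(C+1)^t$ probes.

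For the lower bound, take a large integer $K$. The nodes are the pairs $(t,z)\in\mathbb Z_K\times\{0,1\}^K$, and each has two coordinates indexed by $\{0,1\}$. Define an orthogonal matrix $U$ by

$$(Ux)_{(t+1,\,z_2\cdots z_Kb),\,z_1}=2^{-1/2}\big(x_{(t,z),0}+(-1)^bx_{(t,z),1}\big),\qquad b\in\{0,1\}.$$

Let

$$F(x)=\tfrac12\|x-Ux\|^2+\tfrac\mu2\|x\|^2-\tfrac{\mu R}{\sqrt2}\,\xi^{\mathsf T}x,$$

where $\xi$ has independent uniform signs. Each coordinate of $x-Ux$ involves two nodes. This is therefore an instance of (1) of degree four that satisfies Assumptions 1 and 2. Its inverse Hessian is

$$\big((2+\mu)I-U-U^{\mathsf T}\big)^{-1}=(\mu^2+4\mu)^{-1/2}\sum_{j\in\mathbb Z}\theta^{|j|}U^j,$$

where $\theta\in(0,1)$ solves $\theta+1/\theta=2+\mu$. In particular, $\theta\ge e^{-\sqrt\mu}$.

Put $r=\lfloor\sqrt\kappa\ln(1/(9\varepsilon\sqrt\kappa))\rfloor$. For $K\ge r$, each column of $U^r$ has $2^r$ entries of magnitude $2^{-r/2}$, located at distinct nodes. Another power $U^j$ contributes to these positions only if $j\equiv r\pmod K$. The total of those contributions tends to zero as $K\to\infty$. For large $K$, the corresponding entries of the symmetric inverse Hessian thus have magnitude at least $\theta^r2^{-r/2}/(2\sqrt{5\mu})$.

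An algorithm with at most $2^{r-1}$ expected probes leaves, on average, at least $2^{r-1}$ of the corresponding signs unread. At every queried node, its mean squared error is then at least

$$\mu R^2\theta^{2r}/80\ge\tfrac{81}{80}\,\varepsilon^2R^2.$$

Hence more than $2^{r-1}=\varepsilon^{-\Omega(\sqrt\kappa)}$ probes are needed. ∎
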